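# THE LIMITS OF WARPING UNDER PERSPECTIVE: OPTIMAL DISTORTION AND RECEPTIVE FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Warped autoencoders are designed to identify object positions up to a shift that depends on the receptive fields and on the size of the warped objects. We determine how far a better warp can reduce this tolerance when objects move over a ground plane seen in perspective. Consider a nearly square frame in which apparent size varies by a large factor $R$. If a warp is equivariant to even one continuous family of ground motions, its least possible scale distortion is exactly $\sqrt{1+R^2/4}$. Over all diffeomorphic warps the optimum is $\Theta(\sqrt R/\log R)$, which we attain by repeated folding. If the warped image may overlap itself in several sheets, the optimum falls to $\Theta(\log R)$. We then consider a single-keypoint autoencoder that exactly reconstructs a sampled disc at every position, on a grid that resolves the disc everywhere. Its smallest possible decoder receptive field is $\Theta(\sqrt R/\log R)$ times the required resolution of the object. The lower bound holds for every encoder and also for discontinuous grids.

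## 1 INTRODUCTION

An identifiability guarantee is useful when the ambiguity it leaves is small. For an unsupervised object detector, one would like this ambiguity to be comparable to the size of an object, however large the scene.

Anonymous (n.d.) approaches this goal by warping each frame with a fixed diffeomorphism $f_w$ and passing it through a convolutional keypoint autoencoder. Their Theorem 1 states that positions are identified up to shifts of

$$\tfrac12\min\big(s_\psi+f_w(s_O),\ s_\phi\big), \tag{1}$$

where $s_\psi$ and $s_\phi$ are the encoder and decoder receptive field sizes and $f_w(s_O)$ is the warped object size. The designer chooses the warp. Static surveillance cameras are the intended application, and enlarging the class of transformations is left as future work.

The basic geometry of such a camera is a ground plane in perspective, where nearby objects look much larger than distant ones. Along one straight lane, a logarithmic warp removes this variation. Over a whole plane it cannot, because sideways motion and motion in depth do not commute in the image. This rules out exact equivariance, but leaves open whether some other diffeomorphism keeps all objects roughly the same size, and so keeps (1) small.

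In this paper we answer this question with matching lower bounds and constructions. Our contributions are:

1. The optimal distortion of a nearly square perspective frame with large depth ratio $R$, for three classes of warps (table 1).
2. Two constructions: a smooth folded warp that beats every equivariant warp by a factor of order $\sqrt R\log R$, and a multi-sheeted warp with logarithmic distortion.
3. The optimal order of the decoder receptive field, and of the tolerance (1), for exact reconstruction of one moving disc on a grid that resolves it.

| Class of warps | Equivariance required | Injectivity required | Least distortion |
|---|---|---|---|
| Equivariant along one flow | ✓ | ✓ | $\sqrt{1+R^2/4}$ |
| Diffeomorphic | ✗ | ✓ | $\Theta(\sqrt R/\log R)$ |
| Sheeted | ✗ | ✗ | $\Theta(\log R)$ |

Table 1: Summary of Theorem 1. The unwarped frame has distortion $R$.

## 2 RELATED WORK

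Henriques & Vedaldi (2017) introduce warped convolutions and note that they require an Abelian group with two parameters. Ghosh et al. (2023) and Ewen et al. (2026) use warps to magnify distant objects and evaluate them empirically. Our results quantify what any warp can achieve for the non-Abelian group of ground motions.

Keypoint bottlenecks of this kind are used by Jakab et al. (2018). Longa & Henriques (2024) refine (1) for unwarped images, taking the object size and receptive fields as given. We ask how small a warp can make these quantities.

Our measure of distortion comes from cartography. Milnor (1969) minimises it for spherical discs, Kloeckner (2014) studies related questions under curvature bounds, and Petrunin (2026) also considers maps from positively curved regions onto flat surfaces. Our domain is instead a large region of negative curvature.

The closest precedent for the rate $\sqrt R/\log R$ is in circuit layout. Paterson et al. (1981) obtain $\Theta(\sqrt n/\log n)$ for the longest wire in a layout of a complete binary tree, and our lower bounds for injective warps and grids use the same comparison of area with diameter. A tree layout may separate neighbouring branches, however, so it does not provide a continuous warp. Our folding is in the spirit of corrugation (Nash, 1954), with the extra requirements of staying injective in the plane and wasting only a bounded factor of area. Our sheeted construction is inspired by tree-partitions of graphs (Distel & Wood, 2022), and its lower bound uses the lifting argument of John (1968).

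## 3 METHOD

We first describe the geometry of the scene (sec. 3.1), then the classes of warps (sec. 3.2), and finally the sampled images (sec. 3.3). Throughout, $h=\log R$ is the natural logarithm, $R$ exceeds an absolute constant, and $c,C$ denote positive absolute constants.

### 3.1 PERSPECTIVE AND SCALE

Take a pinhole camera with a horizontal axis, and a flat object that faces it while moving over the ground. Let $y$ be the image distance from the horizon. Apparent size is proportional to $y$, and motions of the object act on its image by

$$(x,y)\mapsto(ax+b,\ ay),\qquad a>0. \tag{2}$$

The one-parameter subgroups, which we call *flows*, are the horizontal translations and the dilations about a point $(x_0,0)$ of the horizon.

The frame is $\Omega=[0,R]\times[1,R]$. Measuring length in units of the local object size gives the hyperbolic metric $\sqrt{dx^2+dy^2}/y$, which is invariant under (2). Let $d$ be the resulting path distance within $\Omega$. Then

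$$\operatorname{area}(\Omega)=R-1,\qquad d\big(p,(R/2,R)\big)\le h+\tfrac12\quad\text{for all }p\in\Omega. \tag{3}$$

The second statement follows by moving vertically to $y=R$ and then horizontally. We also use that a hyperbolic ball of radius $\rho$ has area $2\pi(\cosh\rho-1)$.

### 3.2 WARPS AND THEIR DISTORTION

A *sheeted warp* is a locally bi-Lipschitz map $f:\Omega\to\mathbb R^2$. A *warp* is an injective sheeted warp. This includes every diffeomorphism of $\Omega$ onto its image.

Let $\sigma_-\le\sigma_+$ be the singular values of $y\,df$, defined almost everywhere. They are proportional to the least and greatest widths of a small warped object. The *distortion* is

$$D(f)=\frac{\operatorname{ess\,sup}\sigma_+}{\operatorname{ess\,inf}\sigma_-}. \tag{4}$$

We call $f$ *equivariant along a flow* $T_s$ if there is a vector $v$ with $f(T_sp)=f(p)+sv$ for every interior point $p$ and all small $s$.

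### 3.3 FROM WARPS TO GRIDS

A *grid* is a finite set of sample points $\Lambda\subset\Omega$ with an injective assignment $\iota:\Lambda\to\mathbb Z^2$ to pixels. Other pixels are masked. A warp defines the grid $\Lambda=f^{-1}(\mathbb Z^2)$, $\iota=f$, but we allow arbitrary assignments.

The object at $p$ is $O_p=\{q:d(p,q)\le r\}$. Away from the boundary this is a Euclidean disc of size proportional to $y$. The frame $x_p$ has value $2$ at $p$, value $1$ on the rest of $O_p$, and value $0$ elsewhere. The *warped object size* $S$ is the least integer such that each $\iota(O_p\cap\Lambda)$, $p\in\Lambda$, fits in an $S\times S$ square of pixels.

## 4 THEORETICAL RESULTS

**Theorem 1 (Optimal distortion).** *On the frame $\Omega$, for all sufficiently large $R$:*

*(a) The least distortion of a warp that is equivariant along some flow is $\sqrt{1+R^2/4}$.*

*(b) Every warp satisfies $D(f)\ge\sqrt{(R-1)/\pi}\,/(h+\frac12)$. Some smooth diffeomorphism onto its image satisfies $D(f)\le C\sqrt R/h$.*

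*(c) Every sheeted warp satisfies $D(f)\ge ch$. Some sheeted warp satisfies $D(f)\le Ch$.*

We outline the argument here and give the details in Appendix A. Part (a) follows from the variation in speed along a flow, and the lower bound in (b) follows from (3).

For the construction in (b), view the distant part of the frame as a long thin band. We fold a band of width $w$ into one of width $w^2$, and fill the gaps between folds with slightly nearer parts of the frame. This loses a factor $1+O(w^{-1/8})$ of area, so repeated folding loses only a constant factor.

For (c), we cut the frame into copies of a thin T-shaped tile with arms of length $O(h)$. Each tile is mapped to a regular hexagon. The tiles are adjacent in the pattern of a tree, so the hexagons can always be glued. The lower bound compares the growth of area in flat and hyperbolic surfaces.

**Theorem 2 (Optimal receptive field).** *Let $0<4\delta\le r\le1$ and let $R$ be sufficiently large. Consider a grid and an autoencoder with an arbitrary encoder. Assume:*

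- *(B1) Every point of $\Omega$ is within $d$-distance $\delta$ of $\Lambda$.*
- *(B2) The decoder receives one keypoint, rendered as a delta function at a pixel, and fixed positional encodings.*
- *(B3) Each output pixel depends only on the $s_\phi\times s_\phi$ window of these inputs around it.*
- *(B4) Every frame $x_p$, $p\in\Lambda$, is reconstructed exactly on $\Lambda$.*

*Then*

$$\min(S,s_\phi)\ \ge\ \frac r\delta\cdot\frac{\sqrt{R-1}}{10h}, \tag{5}$$

*and some $s_\phi\times s_\phi$ window contains the centres of at least $cR/h^2$ pairwise disjoint placements of the object.*

*Conversely, there are a grid defined by a smooth diffeomorphism and a convolutional autoencoder with an argmax bottleneck that satisfy (B1)–(B4) with $s_\phi\le C(r/\delta)\sqrt R/h$.*

The proof is in Appendix B. The ratio $r/\delta$ is the required resolution of the object. Reading $f_w(s_O)$ as $S$, the smallest attainable value of (1) for these data is therefore $\Theta\big((r/\delta)\sqrt R/\log R\big)$. This limits the guarantee, although a particular encoder may be more accurate than the guarantee says.

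## 5 EXAMPLES

We evaluate the three types of warp in Anonymous (n.d., table 2) on $\Omega$.

**Translation.** The identity has $\sigma_\pm=y$, so $D=R$.

**Rotation.** The log-polar warp $f=\log(x+iy-R/2)$ has $\sigma_\pm=y/|x+iy-R/2|$. Hence $D=\sqrt{1+R^2/4}$, which is optimal among equivariant warps.

**Scale.** The warp $(\alpha\log(x+b),\beta\log y)$, with $b>0$, stretches the horizontal direction by $|\alpha| y/(x+b)$. Hence $D\ge R(R+b)/b>R$. This warp is exactly equivariant along lanes through its vanishing point, which suits a conveyor belt. Over the whole frame it has greater distortion than the identity.

## 6 CONCLUSION

We have found the optimal order of distortion for warps of a nearly square perspective frame. Equivariant warps gain at most a factor of two. Arbitrary diffeomorphisms reach $\sqrt R/\log R$, which is also the optimal growth of the receptive field under (B1)–(B4). The remaining polynomial growth is caused by injectivity.

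Our constructions control the size of objects while rotating and shearing them, and their constants are large, so we make no claim of practical gains. Theorem 1(c) is a geometric statement. Building and training an autoencoder on several sheets is left open.

## REFERENCES

Anonymous. Identifiable representation learning via architecture equivariances. Manuscript under double-blind review, n.d.

M. Distel and D. R. Wood. Tree-partitions with small bounded degree trees. Preprint, 2022.

P. Ewen, D. Rivkin, M. Bijelic, and F. Heide. Telescope: Learnable hyperbolic foveation for ultra-long-range object detection. arXiv:2604.06332, 2026.

A. Ghosh, N. D. Reddy, C. Mertz, and S. G. Narasimhan. Learned two-plane perspective prior based image resampling for efficient object detection. In *CVPR*, 2023.

J. F. Henriques and A. Vedaldi. Warped convolutions: Efficient invariance to spatial transformations. In *ICML*, 2017.

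T. Jakab, A. Gupta, H. Bilen, and A. Vedaldi. Unsupervised learning of object landmarks through conditional image generation. In *NeurIPS*, 2018.

F. John. On quasi-isometric mappings, I. *Comm. Pure Appl. Math.*, 21, 1968.

B. Kloeckner. Curvatures and anisometry of maps. arXiv:1403.4197, 2014.

M. Longa and J. F. Henriques. Unsupervised object detection with theoretical guarantees. arXiv:2406.07284, 2024.

J. Milnor. A problem in cartography. *Amer. Math. Monthly*, 76:1101–1112, 1969.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60, 1954.

M. S. Paterson, W. L. Ruzzo, and L. Snyder. Bounds on minimax edge length for complete binary trees. In *STOC*, 1981.

A. Petrunin. Milnor's cartography problem. arXiv:2608.20265, 2026.

## A PROOF OF OPTIMAL DISTORTION

### A.1 EQUIVARIANT WARPS

Let $V$ generate the flow, and let $|V|$ be its hyperbolic norm. Equivariance gives $df(V)=v\ne0$, so $\sigma_-\le|v|/|V|\le\sigma_+$ almost everywhere. Therefore

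$$D(f)\ge\max_\Omega|V|\,/\min_\Omega|V|.$$

For translations, $|V|=1/y$ and the ratio is $R$. For dilations, $|V|=\sqrt{1+(x-x_0)^2/y^2}$. If $x_0\in[0,R]$, the minimum is $1$ and the maximum is at least $\sqrt{1+R^2/4}$. If $x_0$ is at distance $b>0$ from $[0,R]$, the minimum is $\sqrt{R^2+b^2}/R$ and the maximum is at least $R+b$, so the ratio is at least $R$.

The log-polar warp of sec. 5 attains $\sqrt{1+R^2/4}$. This proves (a). ∎

### A.2 INJECTIVE WARPS

**Lower bound.** Rescale $f$ so that $\operatorname{ess\,inf}\sigma_-=1$. By injectivity and (3), $f(\Omega)$ has area at least $R-1$ and lies in a disc of radius $D(f)(h+\frac12)$. This gives the bound.

**Bands.** For the construction put $t=\log y$. For a map $F(x,t)$, the numbers $\sigma_\pm$ are the singular values of the matrix with columns

$$A=(e^t\partial_xF,\ \partial_tF).$$

Call a continuous map *layered* if its range of $t$ splits into finitely many closed intervals, on each of which the map is smooth and $\det A>0$. We will repeatedly use $\sigma_-=\det A/\sigma_+$.

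A *$w$-band of rate $a$* is an injective layered map $F:\mathbb R\times[0,T]\to\mathbb R\times[-w,0]$, for some $T>0$, such that

$$1\le\sigma_-\le\sigma_+\le\frac{32w}{\log w},\qquad F(x,T)=(ax,0),\qquad 1\le ae^T\le\sqrt w. \tag{6}$$

To *pad* a band is to extend it by $F(x,t)=(ax,t-T)$ for $t\ge T$. The extension is injective, and $A=\operatorname{diag}(ae^t,1)$ on the new layer.

**Lemma 3 (Folding).** *There is an absolute constant $w_*$ such that, for $w\ge w_*$, any $w$-band of rate $a$ yields a $w^2$-band of rate $\mu a$ with $1\le\mu w\le1+7w^{-1/8}$.*

*Proof.* The estimates below hold for all sufficiently large $w$, independently of the given band. Set

$$\eta=w^{-1/8},\qquad W=(1+\eta)w,\qquad \ell=(1-3\eta)w^2,\qquad \tau=\tfrac18\log w.$$

*Step 1: padding.* Pad up to the time $T_1$ at which $ae^{T_1}=w^{3/2}$. This adds width at most $\frac32\log w\le\eta w$. After a vertical translation, the image lies in $\mathbb R\times[-W,0]$, the last edge is mapped by $x\mapsto(ax,0)$, and $1\le\sigma_-\le\sigma_+\le w^{3/2}$.

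*Step 2: a serpentine curve.* Let $\theta_0\in(0,\pi/2)$ satisfy $\cos\theta_0=\eta/w$. Choose a smooth odd function $\theta$ with $\theta(u+\ell)=-\theta(u)$ that is nondecreasing on $[-\ell/2,\ell/2]$, equals $\theta_0$ on $[\eta w/2,\ell/2]$, and satisfies $|\theta'|\le4/(\eta w)$. Put

$$\nu=1+W\max(-\theta',0).$$

This function is even. It is smooth because the intervals where $\theta$ rises and falls are separated by intervals where it is constant. Define $\gamma=(X,Y)$ by

$$\gamma'=\nu\,(\cos\theta,\sin\theta),\qquad X(0)=0,\qquad\max Y=-2\eta w^2.$$

Here $Y$ is $2\ell$-periodic because $Y'$ is odd and $2\ell$-periodic. We have $X'\ge\eta/w$ and $|\gamma'|\le9/\eta$. One period has length $2\ell+2\theta_0W$, so $\max Y-\min Y\le\ell+2W$.

Let $\mu$ be the mean of $X'$. Then

$$2\ell\mu=\int_0^{2\ell}\cos\theta\,du+2W\sin\theta_0.$$

The integral lies between $0$ and $2\ell\eta/w+2\eta w\le4\eta w$, and $\sin\theta_0\ge1-\eta$. Hence

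$$1\le\mu w\le\frac{1+3\eta}{1-3\eta}\le1+7\eta.$$

Since $X$ is increasing and $X(u)-\mu u$ is $2\ell$-periodic, we also have $|X(u)-\mu u|\le2\ell\mu\le3w$.

*Step 3: bending.* On $\mathbb R\times[-W,0]$ define

$$\Psi(u,z)=\gamma(u)+z\,(-\sin\theta(u),\cos\theta(u)).$$

Then $\partial_u\Psi=(\nu-z\theta')(\cos\theta,\sin\theta)$, and $\partial_z\Psi$ is the positively oriented unit normal to this direction. The choice of $\nu$ gives $1\le\nu-z\theta'\le9/\eta$. Thus $\Psi$ preserves orientation and has singular values in $[1,9/\eta]$.

For fixed $z$, the first coordinate of $\Psi$ has derivative at least $\eta/w$, so $\Psi(\cdot,z)$ traces a graph over the whole horizontal axis. At a fixed abscissa, the height of this graph has $z$-derivative $1/\cos\theta>0$. Therefore $\Psi$ is injective and its image lies on or below $\gamma$. All heights in the image are at least $-2\eta w^2-\ell-3W\ge-w^2$.

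Compose the padded band with $\Psi$. The result has $1\le\sigma_-\le\sigma_+\le9w^{13/8}$, and its last edge is $x\mapsto\gamma(ax)$.

*Step 4: filling the folds.* Append two layers, each of duration $\tau$. In each, let $\lambda$ increase linearly in $t$ from $0$ to $1$, and write $u=ax$. The two maps are, in order,

$$\big(X(u),\ (1-\lambda)Y(u)-\lambda\eta w^2\big),$$

$$\big((1-\lambda)X(u)+\lambda\mu u,\ -(1-\lambda)\eta w^2\big).$$

The first is a bijection onto the region between $\gamma$ and the line at height $-\eta w^2$. The second is a bijection onto the strip between that line and height $0$. The definitions agree on common edges, so the whole map is continuous and injective.

On these layers $w^{3/2}\le ae^t\le w^{7/4}$. The first column of $A$ has norm at most $9w^{15/8}\le w^2/\tau$. The second column is $(0,-\eta w^2-Y)/\tau$ or $(\mu u-X,\eta w^2)/\tau$, and also has norm at most $w^2/\tau$. In both layers $A$ is triangular, with

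$$\det A\ge w^{3/2}\cdot\frac\eta w\cdot\frac{\eta w^2}\tau=\frac{w^{9/4}}\tau.$$

Consequently $\sigma_+\le2w^2/\tau=32w^2/\log(w^2)$ and $\sigma_-\ge w^{1/4}/2\ge1$.

At the final time $T'$, the edge is $x\mapsto(\mu ax,0)$, and $\mu ae^{T'}=\mu w^{7/4}\in[1,w]$. This verifies (6) for $w^2$. ∎

**Iteration.** Choose $w_0\in[w_*,w_*^2)$ and $N$ so that $w_i=w_0^{2^i}$ satisfies $w_N=\sqrt R$. For $w_*$ large enough, $(x,t)\mapsto(x,t-1)$ on $\mathbb R\times[0,1]$ is a $w_0$-band of rate $1$. Applying Lemma 3 $N$ times gives a $\sqrt R$-band whose rate satisfies

$$1\le a\sqrt R\le w_*^2\prod_{i\ge0}\big(1+7w_*^{-2^i/8}\big)=:E<\infty.$$

Put $M=\sqrt R/h$. By (6), this band has $\sigma_+\le64M$ and $e^T\le R^{3/4}$. Pad it up to $T_1=3h/4$. The padding has singular values in $[1,ER^{1/4}]$.

Now restrict to $0\le x\le R$, and for $T_1\le t\le h$ set

$$F(x,t)=\Big(\frac{1+h-t}{1+h/4}\,ax,\ \ T_1-T+M(t-T_1)\Big).$$

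This extension is continuous and injective. The function $(1+h-t)e^t$ increases for $t\le h$. So $A$ is triangular, with first diagonal entry in $[R^{1/4},4EM]$, second diagonal entry $M$, and off-diagonal entry at most $4EM$ in absolute value. Hence $\sigma_+\le9EM$ and $\sigma_-\ge R^{1/4}/(9E)\ge1$.

We now have an injective layered map on $[0,R]\times[0,h]$ with singular values in $[1,CM]$.

**Smoothing.** At an interface between layers, the two one-sided matrices $A_0,A_1$ have the same first column. The determinant is therefore affine along $A_\lambda=(1-\lambda)A_0+\lambda A_1$, and in the operator norm

$$\det A_\lambda\ge(1-\lambda)\|A_0\|+\lambda\|A_1\|\ge\|A_\lambda\|\qquad(0\le\lambda\le1).$$

Thus every $A_\lambda$ also has singular values in $[1,CM]$.

Extend the first and last layers smoothly a little beyond $[0,h]$, and convolve in $t$ with a nonnegative mollifier of width $\epsilon$. The resulting maps $F_\epsilon$ are smooth and converge uniformly to $F$. Their matrices $A$ are uniformly within $o(1)$ of matrices of $F$ or of the combinations $A_\lambda$. For small $\epsilon$ their singular values lie in $[\frac12,2CM]$.

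Suppose $F_\epsilon(p_\epsilon)=F_\epsilon(q_\epsilon)$ with $p_\epsilon\ne q_\epsilon$ along a sequence $\epsilon\to0$. By compactness and injectivity of $F$, we may assume that both points tend to one point $p$. The average of $dF_\epsilon$ over the segment joining them is singular. A subsequence of these averages converges to a convex combination of the one-sided derivatives of $F$ at $p$, which is invertible. This is a contradiction.

Hence $F_\epsilon$ is injective for small $\epsilon$, and $f(x,y)=F_\epsilon(x,\log y)$ proves (b). ∎

### A.3 SHEETED WARPS

We use the following standard fact (cf. John, 1968).

**Lemma 4 (Lifting).** *Let $f$ be a sheeted warp with $\sigma_-\ge m$, and suppose the closed hyperbolic ball $B(p,\rho)$ lies in the interior of $\Omega$. Then the local inverse of $f$ at $p$ extends to the open Euclidean disc of radius $m\rho$ about $f(p)$, with values in $B(p,\rho)$.*

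*Proof.* Local inverses multiply lengths by at most $1/m$. Any partial lift of a segment from $f(p)$ of length less than $m\rho$ therefore has length less than $\rho$. It stays in the ball, converges at its endpoint, and can be continued. So the whole segment lifts. Covering the lift by finitely many neighbourhoods on which $f$ is invertible shows that it depends continuously on the segment. ∎

**Lower bound.** Rescale so that $1\le\sigma_-\le\sigma_+\le D$. Let $d_f$ be the path metric on the interior of $\Omega$ in which each path has the Euclidean length of its image.

The hyperbolic ball of radius $h/2$ about $o=(R/2,\sqrt R)$ is the Euclidean disc with vertical diameter from $y=1$ to $y=R$, so it lies in $\Omega$. Put $\rho=h/5$ and $B=B(o,\rho)$. For $p\in B$, Lemma 4 and uniqueness of path lifts show that the open $d_f$-ball of radius $\rho$ about $p$ is isometric to a Euclidean disc.

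Take a maximal set $\mathcal N\subset B$ containing $o$ with pairwise $d_f$-distances at least $\rho/4$. At most $49$ of its points are within distance $3\rho/4$ of a given one, because their discs of radius $\rho/8$ are disjoint and lie in a disc of radius $7\rho/8$.

The hyperbolic geodesic from $o$ to a point of $\mathcal N$ stays in $B$ and has $d_f$-length at most $D\rho$. Divide it into $\lceil4D\rceil$ pieces of length at most $\rho/4$, and replace each division point by a point of $\mathcal N$ within $\rho/4$. Consecutive points are then within $3\rho/4$, so $|\mathcal N|\le49^{4D+1}$.

The $d_f$-balls of radius $\rho/4$ about $\mathcal N$ cover $B$, and hyperbolic area is at most $d_f$-area. Therefore

$$2\pi(\cosh\rho-1)\le49^{4D+1}\,\pi\rho^2/16.$$

Taking logarithms gives $D\ge ch$.

**The tiles.** Dividing both coordinates by $R$ is a hyperbolic isometry, so we may replace $\Omega$ by $[0,1]\times[1/R,1]$. Set

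$$L=2h,\qquad\kappa=\frac{2h}{3h+1}\in[\tfrac12,\tfrac23],\qquad\epsilon=\frac\kappa R,\qquad\chi(x)=\min(|x|,\kappa),$$

and let $I=[-L,L]$ and $Q=I\times(0,1]$. The constants are chosen so that

$$\int_\epsilon^L\frac{dx}{\chi(x)}=h+\frac{L-\kappa}\kappa=2L.$$

Hence the solution of $g_+'=\chi(g_+)$ with $g_+(-L)=\epsilon$ maps $I$ onto $[\epsilon,L]$. It equals $\epsilon e^{x+L}$ on the first quarter of $I$ and is affine on the rest. Put $g_-(x)=-g_+(-x)$. Both maps satisfy $0<g_\pm'\le\frac23$, and $\log g_\pm'$ is $1$-Lipschitz.

For a finite word $\omega$ in $\{+,-\}$, let $g_\omega$ be the corresponding composition, and define

$$G_\omega(x,y)=\big(g_\omega(x),\ g_\omega'(x)\,y\big).$$

These maps compose in the same way as the $g_\omega$. The chain rule gives the usual bounded distortion estimate $|g_\omega''/g_\omega'|\le\sum_{j\ge0}(2/3)^j=3$ almost everywhere. In hyperbolic orthonormal frames the derivative of $G_\omega$ is

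$$\begin{pmatrix}1&0\\ y\,g_\omega''/g_\omega'&1\end{pmatrix}.$$

On $Q$ its singular values lie in $[\frac14,4]$, whatever the length of $\omega$.

Let $P$ be the union of the *bar* $I\times[\kappa,1]$ and the *stem* $\{|x|\le y,\ \epsilon\le y\le\kappa\}$. The sets $G_\pm(Q)$ are the regions under the graph of $\chi$ over $\pm[\epsilon,L]$. Thus, with disjoint interiors,

$$Q=P\ \cup\ G_+(Q)\ \cup\ G_-(Q)\ \cup\ \big((-\epsilon,\epsilon)\times(0,\epsilon)\big). \tag{7}$$

The boundary of $P$ has three *seams*, parametrised over $I$ by $(x,1)$ and $G_\pm(x,1)$. They alternate with three *free arcs*: the two ends of the bar and the foot of the stem.

The set $Z=\{(x,y)\in Q:|x|=L\text{ or }y\le\epsilon\}$ contains the free arcs and the last set in (7). It satisfies $G_\pm(Z)\subset Z$ and is disjoint from $\Omega$. Also, $G_\omega(Q)$ lies at height at most $(2/3)^{|\omega|}$. Iterating (7) therefore shows that finitely many tiles $G_\omega(P)$ cover $\Omega$. Within $\Omega$, two tiles meet only as parent and child, in the relative interior of their common seam.

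**Flattening one tile.** Let $\alpha:I\to[-\frac32,\frac32]$ interpolate linearly between the values $\alpha(\pm\kappa)=\pm\frac12$ and $\alpha(\pm L)=\pm\frac32$. With $\lambda=(y-\kappa)/(1-\kappa)$, define

$$\Phi(x,y)=\begin{cases}\big(\lambda\frac{3x}{2L}+(1-\lambda)\alpha(x),\ \lambda\big)&\text{on the bar},\\[3pt] \big(\frac x{2y},\ \frac1h\log\frac y\kappa\big)&\text{on the stem}.\end{cases}$$

The formulas agree where the pieces meet. They give an orientation-preserving homeomorphism onto the fixed polygon

$$\Pi=\big([-\tfrac32,\tfrac32]\times[0,1]\big)\cup\big([-\tfrac12,\tfrac12]\times[-1,0]\big).$$

On the bar we have $\partial_x\Phi_1\in[1/L,1]$, $\partial_y\Phi_2\in[2,3]$, $|\partial_y\Phi_1|\le9$ and $y\in[\frac12,1]$. On the stem, $y\,d\Phi$ is triangular with diagonal $(\frac12,\frac1h)$ and off-diagonal entry at most $\frac12$ in absolute value. In both cases $y\,d\Phi$ has norm at most $10$ and determinant at least $1/(4h)$. Its singular values thus lie in $[1/(40h),10]$.

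The upper seam is mapped linearly onto the top of $\Pi$. Each lower seam is mapped onto two edges of $\Pi$, linearly on each, with exactly one quarter of its parameter interval going to the side of the stem. These proportions do not depend on $R$.

A piecewise linear homeomorphism between the boundaries of two simple polygons extends to a piecewise linear homeomorphism of the polygons. We may therefore fix such a map $H$ from $\Pi$ onto a regular unit hexagon, preserving orientation and independent of $R$, so that $H\circ\Phi$ maps each seam onto a side at constant speed in its parameter.

**Gluing.** On the tile $G_\omega(P)$ put

$$f=U_\omega\circ H\circ\Phi\circ G_\omega^{-1},$$

where $U_\omega$ is an orientation-preserving rigid motion. Take the identity for the empty word. A parent and a child both map their common seam at constant speed onto a unit segment, so we can choose the child's motion to make the two maps agree. The tiles form a tree, so these choices never conflict.

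All the maps preserve orientation, so adjacent hexagons lie on opposite sides of their common edge. Hence $f$ is locally bi-Lipschitz on $\Omega$. Its singular values lie in $[c/h,C]$, which proves (c). ∎

## B PROOF OF OPTIMAL RECEPTIVE FIELD

**Object size.** A ball of radius $\delta$ has area at most $4\delta^2$, so (B1) and (3) give $|\Lambda|\ge(R-1)/(4\delta^2)$.

Any two samples are joined by a path of length at most $2h+1$. Divide it into $n=\lceil(4h+2)/r\rceil\le5h/r$ pieces of length at most $r/2$, and move each interior division point to a sample within distance $\delta$. Consecutive samples are at distance at most $r$, so their pixels differ by at most $S-1$ in each coordinate. Thus $\iota(\Lambda)$ lies in a square of $nS\times nS$ pixels. By injectivity,

$$S\ge\frac{\sqrt{|\Lambda|}}n\ge\frac{r\sqrt{R-1}}{10\,\delta h}.$$

**Receptive field.** Let $b$ be the decoder's output when the keypoint map is zero. Because of the positional encodings, $b$ need not be the background. By (B2)–(B4), each $x_p$ agrees with $b$ at all samples outside some $s_\phi\times s_\phi$ window $W_p$. There are two cases.

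If $b=0$ on $\Lambda$, then $\iota(O_p\cap\Lambda)\subset W_p$ for every $p$, so $s_\phi\ge S$. Put $\Lambda'=\Lambda$. Its pixels are covered by $n^2$ windows.

Otherwise, choose $q_0\in\Lambda$ with $b(q_0)\ne0$, and put $\Lambda'=\{p\in\Lambda:d(p,q_0)>r\}$. The $\delta$-balls about $\Lambda'$ cover $\Omega$ outside a ball of radius $5/4$, whose area is less than $6$. Hence $|\Lambda'|\ge(R-7)/(4\delta^2)$.

For every $p\in\Lambda'$ we have $x_p(q_0)=0$, so $\iota(q_0)\in W_p$. For distinct $p,q\in\Lambda'$ we have $x_p(q)\ne x_q(q)$, so $\iota(q)\in W_p\cup W_q$. All of $\iota(\Lambda')$ is therefore within $s_\phi-1$ of $\iota(q_0)$ in each coordinate, and is covered by four windows. This gives $s_\phi\ge\sqrt{R-7}/(4\delta)$, which exceeds the right side of (5). So (5) holds in both cases.

In either case, take a maximal subset of $\Lambda'$ with pairwise distances greater than $2r$. The corresponding objects are disjoint. The balls of radius $2r+\delta$ about these points cover area at least $R-7$, so there are at least $cR/r^2$ points. Their pixels lie in at most $25h^2/r^2$ windows, and one window contains at least $cR/h^2$ of them.

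**Construction.** Take the diffeomorphism of Theorem 1(b), rescaled so that $\inf\sigma_-=8/\delta$, and let $\Lambda=f^{-1}(\mathbb Z^2)$.

From any point of $\Omega$, move a hyperbolic length $\delta/4$ vertically, away from the hyperbolically nearer horizontal edge. Then move a hyperbolic length $\delta/4$ horizontally, away from the nearer vertical edge. The closed ball of radius $\delta/8$ about the resulting point lies in the interior of $\Omega$. By Lemma 4 its image contains an open unit disc, and hence an integer point. This proves (B1).

Let the encoder take the argmax of the warped frame, which is $f(p)$. Every sample of $O_p$ is mapped to within $8rD(f)/\delta$ of $f(p)$. Put

$$s_\phi=2\lceil8rD(f)/\delta\rceil+1\le C(r/\delta)\sqrt R/h.$$

One convolution of this size tells each pixel whether the keypoint is in its window and, if so, at what offset. Use the pixel coordinates as positional encodings. Together these inputs determine the value of $x_p$ at the pixel. They take finitely many values, so a pointwise ReLU network can reproduce that value exactly. This gives (B2)–(B4). ∎
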